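\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Monotone Local Patching Against Rate-Varying Malware:
The Tradeoff Between Cost and Removal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hosts can defend against malware with unknown propagation rates by patching more often as they detect infections. Rules of this kind are known to remove all viruses asymptotically in mean-field models, but their final cost can be polynomially larger than necessary. We study the exact stochastic multi-virus process on an unknown undirected network of $n$ hosts, where the malware may vary its rates below unknown bounds. For every $C>1$ and convex patching costs, we give a nondecreasing patching rule in which a host uses only $n$, a clock, its own cost function and its own inspections. With any prescribed confidence, the rule removes all malware within an explicit time, and costs no more than any static allocation that satisfies the spectral stability condition, is at least the initial rate, and is scaled by $C$. For linear costs, static optimum at most $n^2$, and $1+1/\log n\le C\le\log n$, we prove that the best worst-case removal time among nondecreasing rules for anonymous, non-communicating hosts is $n^{\Theta(\log\log n/\arccosh C)}$, and that our rule attains it. The lower bound uses rate-varying malware. With one-bit broadcasts, the same cost is achieved in polynomial time.
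\end{abstract}

\section{Introduction}
\label{sec:introduction}
Malware that spreads from host to host is commonly contained by patching: from time to time each host is taken offline, inspected and cleaned. An inspection has a cost whether or not it finds anything, so the patching rates should be no higher than necessary. If the network and the propagation rates are known, the cheapest rates that satisfy the spectral stability condition solve a convex program. These data are rarely available, especially when several strains compete or collude.

Lee, Clark, Alomair, Bushnell and Poovendran \cite{lee} addressed this difficulty with the adaptive rule $\dot\beta_i=\alpha\bar x_i$, where $\beta_i$ is the patching rate of host $i$ and $\bar x_i$ is its probability of infection. Their main result \cite[Theorem 6]{lee} is that every $\bar x_i$ tends to zero in the mean-field multi-virus model. The rule is local and monotone: a host reacts only to its own infections and never lowers its rate. The theorem does not address the underlying stochastic process, the time needed for removal, or the cost of the final rates relative to those an informed defender would choose.

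In this paper, we treat these three questions together. We work with the exact process on an undirected weighted network of $n$ hosts, and allow the malware to vary its rates below unknown bounds. Cost is compared with the optimum $\OPT$ of the static spectral program, in which rates are at least the initial rate. The price of coming within a factor $C>1$ is governed by
\[
\chi=\arccosh C,
\]
which is about $\sqrt{2\epsilon}$ for $C=1+\epsilon$ and about $\log 2C$ for large $C$. We make the following contributions.
\begin{itemize}
\item We give a local monotone rule for hosts that know $n$ and have a clock. For differentiable convex costs and any prescribed confidence, it removes all viruses within an explicit time, at a cost no greater than that of any feasible static allocation scaled by $C$ (Theorem \ref{thm:main}). For linear costs, the final cost is at most $C\cdot\OPT$.

\item We show that the exponent of its removal time is optimal up to an absolute constant. For linear costs, $\OPT\le n^2$ and $1+1/\log n\le C\le\log n$, the best worst-case removal time of a local monotone rule for anonymous hosts is
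\[
n^{\Theta(\log\log n/\chi)}
\]
(Theorem \ref{thm:tradeoff}). A cost within $1+\epsilon$ of the optimum thus takes time $n^{\Theta(\epsilon^{-1/2}\log\log n)}$ for $1/\log n\le\epsilon\le1$, and no such rule attains a constant factor in polynomial time. The attacks in the lower bound vary their rates over time.

\item We show that the cost guarantee is attained in time polynomial in the cost bound and the accuracy once hosts can broadcast a one-bit signal (Theorem \ref{thm:broadcast}).

\item We analyze the rule of \cite{lee} itself (Proposition \ref{prop:old}). In the exact process, its expected removal time is polynomial in the linear-cost optimum. In the mean-field model on a star, its final linear cost exceeds $\OPT$ by a factor $\Omega(n^{1/3})$.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model. Section \ref{sec:dynamics} defines the static benchmark and derives balance inequalities for the exact process. Section \ref{sec:patching} develops the adaptive rules, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} concludes.

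\section{Related Work}
\label{sec:related}
Spectral conditions for fast extinction of the stochastic susceptible-infected-susceptible (SIS) process were proved in \cite{ganesh}, and curing in proportion to degree was analyzed in \cite{borgs}. Minimum-cost static allocations were computed by convex optimization in \cite{preciado}, and under parameter uncertainty in \cite{han}. Dynamic curing of the exact process was studied in \cite{drakopoulos} and, with noisy observations, in \cite{hoffmann}. In both, a central controller knows the graph. Malware that varies its parameters over time was considered in \cite{khouzani}.

The closest work concerns adaptive rules in mean-field models. Xu, Lu, Xu and Zhan \cite{xu} proved removal of a single virus under $\dot\beta_i=\alpha x_i$ and bounded the accumulated infection. The multi-virus case was treated by passivity in \cite{lee}. That paper also estimates the final rates, assuming that each initial rate already exceeds the propagation rate times the degree. Walsh, Ye, Anderson and Sun \cite{walsh} studied gains driven by a power of the infection level on strongly connected directed networks. They proved elimination with finite limiting gains, and exponential convergence for a subclass of their controllers. To our knowledge, these works give neither a guarantee relative to the minimum cost nor a lower bound that applies to all local rules.

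Several of our ingredients have precedents. Accumulating a power of the infection level appears in \cite{walsh}, and the use of a quadratic form to compare with static rates follows \cite{lee}. Tying marginal cost to an accumulated dual quantity is the principle of online covering with convex objectives \cite{azar,buchbinder}. Our lower bound couples a large network to independent copies of one host, as in propagation of chaos \cite{sznitman}.

\section{Model and Preliminaries}
\label{sec:model}
This section specifies the adversary and the defense, and recalls a concentration inequality. Logarithms are natural, and $n\ge3$.

\subsection{Adversary Model}
Let $X_i(t)\in\{0,1\}$ indicate that host $i$ carries at least one malware at time $t$. The initial state is arbitrary. Let $\Lambda=(\lambda_{ij})$ be a symmetric nonnegative matrix with zero diagonal, unknown to the defender. Intensities are taken with respect to the joint history of the hosts and the adversary.

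\begin{definition}
An attack is \emph{$\Lambda$-bounded} if, for every $i$, the transitions of $X_i$ from $0$ to $1$ have an intensity that is at most $\sum_j\lambda_{ij}X_j(t-)$.
\end{definition}

In the Markov model of \cite{lee}, a neighbor carrying virus $v$ infects a clean host at rate $\lambda^{\emptyset,v}$. That model is therefore $\Lambda$-bounded with $\Lambda=\hat\lambda A$, where $A$ is the adjacency matrix and $\hat\lambda=\sum_v\lambda^{\emptyset,v}$ is the constant used in the proof of \cite[Theorem 6]{lee}. This holds for any pattern of competing and coexisting viruses. We make no independence approximation.

\subsection{Network Defense Model}
Host $i$ is inspected with intensity $\beta_i(t)$. An inspection of an infected host is called a \emph{detection} and removes all malware from it. Infections may also end for other reasons, such as packet filtering. The rates are nondecreasing, and the unit of time is chosen so that the initial rate is $1$. We write $\beta_i^\infty=\lim_{t\to\infty}\beta_i(t)$. The \emph{removal time} $T$ is the first time at which all hosts are clean. This state is absorbing.

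Host $i$ knows its own cost function $c_i:[0,\infty)\to[0,\infty)$. It is convex and continuously differentiable, with $c_i(0)=0$ and, in a common unit of cost, $c_i(1)\ge1$. Consequently $c_i(a\beta)\ge ac_i(\beta)$ for $a\ge1$, and $c_i'\ge1$ on $[1,\infty)$. By \emph{linear costs} we mean $c_i(\beta)=\beta$ for all $i$.

\subsection{Background on Counting Processes}
The following inequality is standard.

\begin{lemma}
\label{lem:counting}
Consider a counting process with a locally integrable intensity, a stopping time $S$, and $\delta,h>0$. Let $N(t)$ be the number of points in $(S,t]$ and $\tilde N(t)$ the integral of the intensity over $(S,t]$. Each of the inequalities
\[
N(t)\le e^\delta\tilde N(t)+h/\delta,\qquad
\tilde N(t)\le e^\delta\big(N(t)+h/\delta\big)
\]
holds for all finite $t\ge S$ with probability at least $1-e^{-h}$.
\end{lemma}

\begin{IEEEproof}
For real $a$, the process $\exp(aN-(e^a-1)\tilde N)$ is a nonnegative local martingale starting at $1$ \cite{bremaud}. It therefore reaches $e^h$ with probability at most $e^{-h}$. Take $a=\pm\delta$, and use $e^\delta-1\le\delta e^\delta$ and $1-e^{-\delta}\ge\delta e^{-\delta}$.
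\end{IEEEproof}

\section{Multi-Virus Propagation Dynamics}
\label{sec:dynamics}
We first define the cost paid by a defender who knows $\Lambda$. We then relate the detections at a host to the infections of its neighbors.

\subsection{Static Patching Benchmark}
Call $b\in[1,\infty)^n$ \emph{feasible} if $\diag(b)-\Lambda$ is positive semidefinite. This is the non-strict form of the spectral stability condition. For $C>1$, define
\begin{equation}
\label{eq:opt}
\OPT=\min_{b\ \mathrm{feasible}}\sum_ic_i(b_i),\qquad
\Phi=\min_{b\ \mathrm{feasible}}\sum_ic_i(Cb_i).
\end{equation}
Note that $\Phi\ge n$. If the costs are homogeneous of degree $q$, then $\Phi=C^q\,\OPT$. The vector $b_i=1+\sum_j\lambda_{ij}$ is feasible by diagonal dominance, so for linear costs
\begin{equation}
\label{eq:optlinear}
\OPT\le n+\sum_{i,j}\lambda_{ij}.
\end{equation}

\subsection{Balance Inequalities for the Exact Process}
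Divide time into \emph{windows} $(t_{k-1},t_k]$ by stopping times $0=t_0<t_1<\cdots$, where a last window may be infinite. Suppose that in window $k$ host $i$ uses a constant rate $\beta_i(k)$, chosen when the window starts. Let $K_i$ be its number of detections and $\tau_i$ the time it has spent infected, both counted from the start of the current window. For $\delta>0$ and a failure probability $\xi\in(0,1)$, put
\[
r=e^\delta,\qquad H_k=1+\delta^{-1}\log(6nk^2/\xi).
\]

\begin{lemma}
\label{lem:balance}
Under any $\Lambda$-bounded attack there is an event $\mathcal E$, of probability at least $1-\xi$, on which the following hold for all $i$ and $k$ at every time in window $k$:
\begin{equation}
\label{eq:balance}
K_i\le r\sum_j\lambda_{ij}\tau_j+H_k,\qquad
\beta_i(k)\tau_i\le r(K_i+H_k),\qquad
K_i\le r\beta_i(k)\tau_i+H_k.
\end{equation}
\end{lemma}

\begin{IEEEproof}
A host must be reinfected between two detections, so $K_i$ exceeds the number of its infections in the window by at most one. The integrated intensity of these infections is at most $\sum_j\lambda_{ij}\tau_j$, and that of the detections is $\beta_i(k)\tau_i$. Apply Lemma \ref{lem:counting} three times with $h=\log(6nk^2/\xi)$. The total failure probability is at most $\sum_k\xi/(2k^2)<\xi$.
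\end{IEEEproof}

\section{Patching-Based Adaptive Mitigation}
\label{sec:patching}
This section defines the rule and bounds its cost and removal time. It then treats a variant with broadcasts and compares with the rule of \cite{lee}.

\subsection{Adaptive Patching Strategy}
\label{subsec:rule}
Given $C>1$ and $\chi=\arccosh C$, set
\[
\delta=\frac{\min\{\log C,1\}}{20},\qquad
\eta=\frac{\delta}{\log n},\qquad
p=\max\Big\{2,\ \frac4\chi\log\frac{4\log n}{\delta^2}\Big\},\qquad
\sigma=\Big(\frac{\eta\delta}{4}\Big)^{1/p}.
\]
With $u=1/\sigma\in[1,e^{\chi/4}]$, we have
\[
\frac1{\sigma(2-\sigma)}=1+\frac{(u-1)^2}{2u-1}\le u+\frac1u-1
\le2\cosh\frac\chi4-1\le\cosh\frac\chi2\le\sqrt C.
\]
Since $r^{10}\le\sqrt C$, it follows that
\begin{equation}
\label{eq:parameters}
\frac{r^{10}}{\sigma(2-\sigma)}\le C.
\end{equation}

Let $f_i=c_i^{1+\eta}$. On $[1,\infty)$, the derivative $f_i'=(1+\eta)c_i^\eta c_i'$ is continuous, strictly increasing, unbounded and at least $1$, and
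\begin{equation}
\label{eq:growth}
f_i'(r\beta)\ge r^\eta f_i'(\beta).
\end{equation}
Let $W_k=k^{2/p}H_k/\delta$. At the end of window $k$, host $i$ computes
\[
y_i(k)=\frac{\sigma K_i}{2\beta_i(k)W_k},\qquad
Y_i(k)=\Big(\sum_{l\le k}y_i(l)^p\Big)^{1/p},\qquad
Z_i(k)=\max\big\{Y_i(k),\sqrt{f_i'(1)}\big\},
\]
and chooses its next rate in $[1,\infty)$ by
\begin{equation}
\label{eq:rule}
f_i'\big(\beta_i(k+1)\big)=Z_i(k)^2.
\end{equation}
We take $Y_i(0)=0$, so that $\beta_i(1)=1$. The rates are nondecreasing and $Z_i\ge1$.

In the \emph{timed rule}, window $k$ has length $W_k$. This rule needs no communication, and $2y_i(k)/\sigma$ estimates the fraction of the window during which host $i$ was infected.

The cost analysis applies to any choice of windows that satisfies the \emph{small-step condition}
\begin{equation}
\label{eq:small}
y_i(k)\le\sigma Z_i(k-1)\quad\text{for all $i$ and $k$}.
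\end{equation}
Put $\zeta_k=\sigma H_k/(2W_k)=\sigma\delta k^{-2/p}/2$, so that $(\sum_k\zeta_k^p)^{1/p}\le\delta$. On $\mathcal E$, the first two inequalities of (\ref{eq:balance}) give
\begin{align}
\frac{\sigma\tau_i}{2W_k}&\le r\big(y_i(k)+\zeta_k\big),\label{eq:tau}\\
\beta_i(k)y_i(k)&\le r^2\sum_j\lambda_{ij}\big(y_j(k)+\zeta_k\big)+\zeta_k.\label{eq:y}
\end{align}

\subsection{Final Value of the Patching Rates}
Fix a number $k\ge0$ of completed windows. In this subsection we abbreviate $Y_i=Y_i(k)$, $Z_i=Z_i(k)$ and $\beta_i=\beta_i(k+1)$. Define the tail norms
\[
R_i(l)=\Big(\sum_{l'=l}^ky_i(l')^p\Big)^{1/p},\qquad 1\le l\le k+1,
\]
which decrease from $Y_i$ to $0$. Let $l_i$ be the first index with $\beta_i(l_i)\ge\beta_i/r$, and let $s_i=R_i(l_i)$. The next lemma shows that a substantial part of $Y_i$ was recorded at nearly the current rate.

\begin{lemma}
\label{lem:late}
If (\ref{eq:small}) holds, then $s_i\ge\sigma Y_i$.
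\end{lemma}

\begin{IEEEproof}
If $l_i=1$, then $s_i=Y_i$. Otherwise $\beta_i>r$, and hence $Z_i=Y_i$. Let $l=l_i-1$. Since $\beta_i(l)<\beta_i/r$, (\ref{eq:growth}) and (\ref{eq:rule}) give $Z_i(l-1)^2\le r^{-\eta}Y_i^2$. By (\ref{eq:small}) and $p\ge2$,
\[
Y_i(l)^p\le(1+\sigma^p)Z_i(l-1)^p\le(r^{-\eta}+\sigma^p)Y_i^p.
\]
As $1-r^{-\eta}\ge\eta\delta/2=2\sigma^p$, we obtain $s_i^p=Y_i^p-Y_i(l)^p\ge\sigma^pY_i^p$.
\end{IEEEproof}

Using Lemma \ref{lem:late} separately at each host would lose a factor $\sigma$. The following proof tracks the quadratic form of $\Lambda$ along the tail norms and loses only $1-(1-\sigma)^2$. This is the origin of the square root in $\chi\approx\sqrt{2\epsilon}$.

\begin{proposition}
\label{prop:cost}
On $\mathcal E$, if (\ref{eq:small}) holds, then
\[
\sum_ic_i(\beta_i)\le\Phi
\qquad\text{and}\qquad
\sum_iZ_i\le G:=\sqrt{n\Phi^{1+\eta}/\delta}.
\]
\end{proposition}

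\begin{IEEEproof}
Let $v(l)$ be the vector with entries $R_i(l)+\delta$. Apply Minkowski's inequality to (\ref{eq:y}) over the windows $\max\{l,l_i\},\ldots,k$. In these windows the rate of host $i$ is at least $\beta_i/r$, so for $1\le l\le k+1$,
\begin{equation}
\label{eq:tail}
\frac{\beta_i}{r}\min\{R_i(l),s_i\}\le r^2\big(\Lambda v(l)\big)_i+\delta.
\end{equation}
Add (\ref{eq:tail}) for $l$ and $l+1$, multiply by $R_i(l)-R_i(l+1)\ge0$, and sum over $l\le k$ and $i$.

On the left, apart from the factor $\beta_i/r$, the terms with $l\ge l_i$ sum to $s_i^2$ and those with $l<l_i$ sum to $2s_i(Y_i-s_i)$. By Lemma \ref{lem:late}, their total is $Y_i^2-(Y_i-s_i)^2\ge\sigma(2-\sigma)Y_i^2$. On the right, symmetry of $\Lambda$ gives
\[
\big(v(l)-v(l+1)\big)^T\Lambda\big(v(l)+v(l+1)\big)
=v(l)^T\Lambda v(l)-v(l+1)^T\Lambda v(l+1).
\]
This telescopes, and $v(k+1)^T\Lambda v(k+1)\ge0$. Let $b$ attain $\Phi$ in (\ref{eq:opt}). Using feasibility, $b_i\ge1$ and $Z_i\ge\max\{Y_i,1\}$, we obtain
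\[
\frac{\sigma(2-\sigma)}{r}\sum_i\beta_iY_i^2
\le r^2v(1)^T\Lambda v(1)+2\delta\sum_iY_i
\le r^2\sum_ib_i\big(Y_i^2+5\delta Z_i^2\big).
\]
With $\kappa=r^3/(\sigma(2-\sigma))\ge1$, this reads $\sum_i(\beta_i-\kappa b_i)Y_i^2\le5\delta\kappa\sum_ib_iZ_i^2$. For each $i$, either $Z_i=Y_i$, or $Z_i>Y_i$ and $\beta_i=1\le\kappa b_i$. Replacing $Y_i$ by $Z_i$ therefore does not increase the left side, and
\[
\sum_i\big(\beta_i-(1+5\delta)\kappa b_i\big)Z_i^2\le0.
\]

Let $\kappa'=r^6\kappa\ge(1+6\delta)\kappa$. Since $f_i$ is convex and $f_i'(\beta_i)=Z_i^2$,
\[
\sum_if_i(\beta_i)+\delta\sum_iZ_i^2\le\sum_if_i(\kappa'b_i)
\le\Big(\sum_ic_i(\kappa'b_i)\Big)^{1+\eta}\le(\Phi/r)^{1+\eta}.
\]
The last step uses $r\kappa'\le C$, which is (\ref{eq:parameters}). H\"older's inequality and $n^\eta=r$ give $\sum_ic_i(\beta_i)\le n^{\eta/(1+\eta)}\Phi/r\le\Phi$. The Cauchy--Schwarz inequality gives $\sum_iZ_i\le G$.
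\end{IEEEproof}

\subsection{Removal Time Analysis}
While malware is present, the quantities $Y_i$ must keep growing. Proposition \ref{prop:cost} limits this growth, which leads to the main guarantee.

\begin{theorem}
\label{thm:main}
Let $C>1$ and $\xi\in(0,1)$, and let $\Lambda$ and the costs be as in Section \ref{sec:model}. Under the timed rule and any $\Lambda$-bounded attack, with probability at least $1-\xi$,
\[
\sum_ic_i(\beta_i^\infty)\le\Phi=\min_{b\ \mathrm{feasible}}\sum_ic_i(Cb_i)
\qquad\text{and}\qquad
T\le(\Phi/\delta)^{O(p)}\log(2/\xi).
\]
Here $\delta$ and $p$ are as in Section \ref{subsec:rule}, and the implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
We work on $\mathcal E$. The third inequality of (\ref{eq:balance}) and $\tau_i\le W_k$ give $y_i(k)\le\sigma(r+\delta)/2\le\sigma$. Hence (\ref{eq:small}) holds, and the cost bound follows from Proposition \ref{prop:cost} as $k\to\infty$.

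If malware is present throughout window $l$, then $\sum_i\tau_i\ge W_l$. If also $l\ge n^{p/2}$, then $n\zeta_l\le\sigma\delta/2$, and (\ref{eq:tau}) gives
\[
\sum_iy_i(l)\ge\frac{\sigma}{2r}-\frac{\sigma\delta}{2}\ge\frac\sigma4.
\]
Suppose that malware is present at the end of window $k\ge n^{p/2}$. By Minkowski's inequality,
\[
G\ge\sum_iY_i(k)\ge\frac\sigma4\big(k-n^{p/2}\big)^{1/p}.
\]
As $G\ge n$, this forces $k\le2(4G/\sigma)^p$. Therefore $T\le\bar kW_{\bar k}$, where $\bar k=\lfloor2(4G/\sigma)^p\rfloor+1$. The stated bound follows from $n\le\Phi$, $G\le\Phi^{3/2}\delta^{-1/2}$ and $\sigma^{-p}=4\delta^{-2}\log n$.
\end{IEEEproof}

For the Markov model of \cite{lee} with linear costs, (\ref{eq:optlinear}) and Theorem \ref{thm:main} bound the average final rate by $C(1+\hat\lambda d_{\mathrm{avg}})$, where $d_{\mathrm{avg}}$ is the average degree. No host needs to know $\hat\lambda$ or its own degree.

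\subsection{Patching with One-Bit Broadcasts}
The \emph{broadcast rule} uses the same update (\ref{eq:rule}), but ends the windows differently. Each host evaluates $y_i(k)$ with its running count $K_i$. The first host to reach
\[
y_i(k)\ge2^{-1/p}\sigma Z_i(k-1)
\]
sends a signal, which immediately ends the window at all hosts. The number $W_k$ now serves only as a normalization.

\begin{theorem}
\label{thm:broadcast}
In the setting of Theorem \ref{thm:main}, let $k^*=\lceil32np\delta^{-2}\log n\log(2G)\rceil$. With probability at least $1-\xi$, the broadcast rule sends at most $k^*$ signals and satisfies
\[
\sum_ic_i(\beta_i^\infty)\le\Phi,\qquad T\le3G(k^*+1)W_{k^*+1}.
\]
The time bound is at most a polynomial of fixed degree in $\Phi$, $1/\delta$ and $\log(2/\xi)$. It is $n^{3/2+o(1)}\Phi^{1/2}$ when $C$ and $\xi$ are fixed and $\Phi\le n^{O(1)}$.
\end{theorem}

\begin{IEEEproof}
Since $\chi\ge\log C\ge20\delta$, we have
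\[
p\le\delta^{-1}\log(4\delta^{-2}\log n)\le\delta^{-2}\log(6n)\le W_k.
\]
One detection thus adds at most $\sigma/(2p)$ to $y_i(k)$. Because $2^{-1/p}+1/(2p)\le1$, the running values satisfy (\ref{eq:small}) at all times. Proposition \ref{prop:cost} then gives the cost bound on $\mathcal E$.

The quantity $U_i=Y_i^p+f_i'(1)^{p/2}$ is nondecreasing and satisfies $1\le U_i\le2Z_i^p\le(2G)^p$. Each signal from host $i$ multiplies it by at least $1+\sigma^p/4$. Host $i$ therefore sends at most $8p\sigma^{-p}\log(2G)$ signals, and there are at most $k^*+1$ windows.

Inequality (\ref{eq:tau}) also holds for running values. The time during which malware is present in window $k$, whether or not that window ends, is therefore at most
\[
\sum_i\tau_i\le2rW_k(G+n\delta/2)\le3GW_k.
\]
Summing over the windows bounds $T$. For the last claim, note that $\Phi^\eta=O(1)$, $k^*=n^{1+o(1)}$ and $p\to\infty$.
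\end{IEEEproof}

\subsection{Comparison with the Integral Rule}
In \cite{lee}, the rule $\dot\beta_i=\alpha\bar x_i$ is implemented by adding $\alpha/\beta_i$ to $\beta_i$ at each detection. The next result shows that this rule is fast and controls the $\ell_3$ norm of the expected rates, while the sum of the rates can be far from optimal.

\begin{proposition}
\label{prop:old}
(i) Under this implementation and any $\Lambda$-bounded attack, every feasible $b$ satisfies
\[
\|\mathbb E\beta^\infty\|_3\le(3+2\alpha)\|b\|_3,\qquad
\mathbb ET\le(2+3/\alpha)\,n^{2/3}\|b\|_3.
\]
(ii) Fix $\lambda,\alpha>0$ and $q\ge1$. On a star with $n$ hosts, consider the mean-field system
\[
\dot x_i=\lambda(1-x_i)\sum_jA_{ij}x_j-\beta_ix_i,\qquad
\dot\beta_i=\alpha x_i^q,\qquad x_i(0)=\beta_i(0)=1.
\]
Then $\sum_i\beta_i^\infty=\Omega(n^{1+1/(q+2)})$, whereas $\OPT\le(1+2\lambda)n$ for linear costs.
\end{proposition}

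\begin{IEEEproof}
(i) Let $m_i=\mathbb E\beta_i(t)=1+\alpha\mathbb E\int_0^tX_i$. A detection increases $\beta_i^2$ by at most $2\alpha+\alpha^2$, and the expected number of detections is at most $1+\sum_j\lambda_{ij}m_j/\alpha$. Hence
\[
m_i^2\le(1+\alpha)^2+(2+\alpha)(\Lambda m)_i.
\]
Multiply by $m_i$ and sum. We have $m^T\Lambda m\le\sum_ib_im_i^2\le\|b\|_3\|m\|_3^2$ and $\sum_im_i\le n^{2/3}\|m\|_3\le\|b\|_3^2\|m\|_3$. The ratio $a=\|m\|_3/\|b\|_3$ thus satisfies $a^2\le(1+\alpha)^2+(2+\alpha)a$, so $a\le3+2\alpha$. Let $t\to\infty$ and use $T\le\sum_i\int_0^\infty X_i$.

(ii) Give the center index $0$. The $d=n-1$ leaves share one trajectory, which we index by $1$. Let $u=\beta_0^\infty$ and $v=\beta_1^\infty$. We may assume $v<\infty$. Multiplying the equation of the center by $x_0^{q-1}$, integrating, and applying H\"older's inequality gives
\[
\frac{\beta_0(t)^2-1}{2\alpha}=\int_0^t\beta_0x_0^q
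\le1+\frac{\lambda d}{\alpha}\beta_0(t)^{1-1/q}v^{1/q}.
\]
Hence $u^{1+1/q}\le(1+2\alpha+2\lambda)dv^{1/q}$. The positive functions $x_0$ and $x_1$ then lie in $L^q$ and have bounded derivatives, so they tend to zero.

If $uv<\lambda^2d$, choose $\lambda'\in(0,\lambda)$ with $uv<\lambda'^2d$. For large $t$, the derivative of $\lambda'x_0+ux_1$ is at least $(\lambda'^2d-uv)x_1>0$, which contradicts convergence to zero. Thus $u\ge\lambda^2d/v$. The two bounds on $u$ yield $v=\Omega(d^{1/(q+2)})$. The bound on $\OPT$ follows from (\ref{eq:optlinear}).
\end{IEEEproof}

\section{Limits of Local Adaptive Mitigation}
\label{sec:lower}
This section shows that the exponent in Theorem \ref{thm:main} has the right order in both $n$ and $C$. Costs are linear throughout.

\begin{definition}
\label{def:local}
In a \emph{local monotone rule}, every host runs the same procedure with an independent random seed. The procedure may depend on $n$ and $C$. It sets a finite, nondecreasing, left-continuous rate $\beta(t)\ge1$ as a function of $t$, the seed, and the times and outcomes (clean or infected) of the host's inspections before $t$. Let $T^*(n,C)$ be the infimum of the times $t$ for which some such rule satisfies
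\begin{equation}
\label{eq:success}
\Pr\Big(T\le t\ \text{ and }\ \sum_i\beta_i^\infty\le C\cdot\OPT\Big)\ge\frac12
\end{equation}
for every $\Lambda$ with $\OPT\le n^2$ and every $\Lambda$-bounded attack.
\end{definition}

The idea is that a host exposed to a given prevalence of infection must react slowly, since its neighbors may be the ones that should pay. This lets the adversary sustain a prevalence smaller by a factor $e^{3\chi}$ for about $\log n/\log\log n$ times as long. The step can be repeated $\Omega(\log n/\chi)$ times.

Let $1+1/\log n\le C\le\log n$, and let $n$ exceed a sufficiently large absolute constant. All asymptotic estimates below are uniform in $C$ and in the rule. Set
\begin{gather*}
\theta=(\log n)^{-3},\qquad m=\lfloor\sqrt n\rfloor,\qquad n'=\lfloor n/2\rfloor,\qquad
J=\Big\lfloor\frac{\log n}{20\log(1/\theta)}\Big\rfloor,\qquad
M=\Big\lfloor\frac{\log n}{30\chi}\Big\rfloor,\\
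d_k=n^{1/20}\theta^{-k}\le n^{1/10}\quad(1\le k\le J),\qquad
\rho_\ell=n^{-1/10}e^{-3\chi\ell}\ge n^{-1/5}\quad(0\le\ell\le M).
\end{gather*}
\emph{Standing assumption.} We suppose, for a contradiction, that some local monotone rule satisfies (\ref{eq:success}) with a time $t<\theta J^M$ for all the instances in Definition \ref{def:local}. We fix this rule.

\subsection{Response of a Single Host}
For $0\le j<J^M$, \emph{block} $j$ is the interval $(j\theta,(j+1)\theta]$. We cover each block by $n^2$ closed \emph{cells} of length $h=\theta/n^2$. A \emph{profile} is a deterministic function $P(t)\ge0$ that is constant on each block and zero after the last. Its value is called the \emph{pressure}.

A \emph{test host} with profile $P$ starts infected and runs the rule in isolation. It is hit by an independent Poisson process of intensity $P(t)$, and each hit leaves it infected. The profile \emph{holds level $\rho$} on block $j$ if, for each cell of that block, the test host is infected throughout the cell with probability at least $\rho$. This property depends only on the pressures in blocks $0,\ldots,j$.

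A host learns of hits only through inspections. We will therefore use the following fact.
\begin{quote}
($*$) The event that there is no inspection in $(t,t']$ does not depend on the hits after time $t$.
\end{quote}

Let $F_j$ be the profile with pressure $1/\theta$ on block $j-1$ and zero elsewhere, with $F_0=0$.

\begin{lemma}
\label{lem:fresh}
The profile $F_j$ holds level $1/2$ on block $j$.
\end{lemma}

\begin{IEEEproof}
Take $\Lambda=0$ with all hosts initially infected. Then $\OPT=n$, and the hosts are independent test hosts with zero profile. If $\Pr(\beta^\infty>40C)>0.1$, the cost would exceed $Cn$ with probability $1-o(1)$, contrary to (\ref{eq:success}). Under the zero profile, a given interval of length at most $2\theta$ is therefore free of inspections with probability at least $0.9-80C\theta\ge0.8$. This settles $j=0$. For $j\ge1$, by ($*$) the same bound holds under $F_j$ for blocks $j-1$ and $j$, independently of the hits. Finally, $0.8(1-e^{-1})>1/2$.
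\end{IEEEproof}

For a profile and a \emph{scale} $D\in[n^{1/20},n]$, define the truncated means
\[
\mu_j=\mathbb E\min\{\beta(j\theta)/D,\ \theta^{-3}\}.
\]
Block $j\ge1$ is \emph{steady} at scale $D$ if $\mu_{j+1}-\mu_{j-1}\le\theta^4$. The means are nondecreasing, so at most $2\theta^{-7}$ blocks $j\ge1$ fail to be steady. On a steady block, the level is at least about the pressure divided by the mean rate.

\begin{lemma}
\label{lem:steady}
Let block $j$ be steady at scale $D$. Suppose that the pressure is at least $zD$ on blocks $j-1$ and $j$, where $0<z\le n^{-1/10}$, and that $\mu_j\le a$ for some $a\in[\theta,1/\theta]$. Then the profile holds level $(1-6\theta)z/a$ on block $j$.
\end{lemma}

\begin{IEEEproof}
Fix a cell $[t,t+h]$ of block $j$ and put $w=1/(\theta aD)$, so that $h\le w\le\theta$. For $0\le x\le w$, let $g(x)$ be the probability of no inspection in $(t-x,t+h]$.

Generate the inspections from a unit-rate Poisson measure of times and marks, in which a point at time $s$ is an inspection if its mark is at most $\beta(s)$. Put $\bar\beta=\min\{\beta,\theta^{-3}D\}$ and $\beta_-=\bar\beta((j-1)\theta)$. There is no inspection in $(t-x,t+h]$ if the following three events occur.
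\begin{itemize}
\item The interval has no point with mark at most $\beta_-$. By Jensen's inequality, this has probability $\mathbb Ee^{-\beta_-(x+h)}\ge e^{-aD(x+h)}$.
\item The interval has no point, at any time $s$, with mark in $(\beta_-,\bar\beta(s)]$. By steadiness, the expected number of such points is at most $2wD\theta^4\le2\theta^2$.
\item We have $\beta((j+1)\theta)\le\theta^{-3}D$. This fails with probability at most $\theta^3\mu_{j+1}\le2\theta^2$.
\end{itemize}
Since $aDh\le1/n$, we conclude that $g(x)\ge e^{-aDx}-5\theta^2$.

On the two blocks, the hits contain a Poisson process of rate $zD$. Condition on its last point before $t$ being at $t-x$. By ($*$), the probability of no inspection in $(t-x,t+h]$ is still $g(x)$, and in that event the host is infected throughout the cell. The probability of infection throughout the cell is thus at least
\[
\int_0^wzDe^{-zDx}g(x)\,dx
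\ge\frac za\,e^{-z/(\theta a)}\big(1-e^{-1/\theta}-5\theta\big)
\ge(1-6\theta)\frac za .
\]
\end{IEEEproof}

\subsection{Realizing Profiles in a Network}
A \emph{plan} assigns one profile to a set of $n'$ hosts, called \emph{leaves}, and one profile to each of $(\log n)^{O(1)}$ further disjoint \emph{groups} of $m$ hosts. The remaining hosts have zero profile. The set of leaves and the groups are called \emph{classes}.

A network $\Lambda$ \emph{supports} the plan on block $j$ if every class with pressure $P>0$ on that block has a supplier. A \emph{supplier} is a class $Q$, possibly the class itself, whose profile holds some level $\rho\ge n^{-1/4}$ on block $j$, and such that all weights between distinct hosts of the two classes are at least
\[
\frac{P}{(1-\theta)\rho|Q|}.
\]

\begin{lemma}
\label{lem:realize}
Suppose that $\Lambda$ supports a plan on all blocks before block $j$, where $j\le J^M$. Then there is a $\Lambda$-bounded attack under which, with probability $1-o(1)$, the hosts coincide up to time $j\theta$ with independent test hosts following the plan. If some group holds level $n^{-1/5}$ on block $j-1$, then malware is present at time $j\theta$ with probability $1-o(1)$.
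\end{lemma}

\begin{IEEEproof}
Start with all hosts infected. Give each host the seed, the inspection measure and the hits of its test host. A hit on host $i$ at time $s\le j\theta$ is accepted with probability
\[
\min\Big\{1,\ \sum_{i'}\lambda_{ii'}X_{i'}(s-)\big/P_i(s)\Big\},
\]
and later hits are ignored. This attack is $\Lambda$-bounded.

Suppose that the largest level a class $Q$ holds on a block is $\rho\ge n^{-1/4}$. By the Chernoff bound, fewer than $(1-\theta)\rho|Q|$ of its test hosts are infected throughout a given cell of that block with probability at most $\exp(-\theta^2\rho m/2)\le\exp(-n^{1/5})$. There are only $\exp((\log n)^{O(1)})$ pairs of a class and a cell, so with probability $1-o(1)$ this never happens. In that case, by induction over the hits, every hit up to time $j\theta$ is accepted. Both claims follow.
\end{IEEEproof}

Each network below contains \emph{core edges} of weight $2n^{1/5}/(\theta m)$ between all pairs of hosts that belong to groups. They contribute $n^{7/10}(\log n)^{O(1)}=o(n)$ to $\sum_{i,j}\lambda_{ij}$. On any block where some group holds level $n^{-1/5}$, they provide a supplier for every group whose pressure is at most $1/\theta$.

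\subsection{Tradeoff Between Cost and Removal Time}
For $0\le\ell\le M$ and each multiple $s$ of $J^\ell$ with $0\le s<J^M$, we define a profile $L_{\ell,s}$, called a \emph{ladder}. Its blocks are $s,\ldots,s+J^\ell-1$. Let $L_{0,s}=F_s$. For $\ell\ge1$, divide the blocks into $J$ consecutive \emph{stages} of $J^{\ell-1}$ blocks each. The pressure is $\rho_{\ell-1}d_k\le1$ in stage $k$, and zero outside the stages.

A block in stage $k$ is \emph{exceptional} if it is the first of its stage or is not steady at scale $d_k$. The ladders $L_{0,s}$ have no exceptional blocks. Every ladder has at most $J(1+2\theta^{-7})$ exceptional blocks.

\begin{proposition}
\label{prop:ladder}
Under the standing assumption, every ladder $L_{\ell,s}$ holds level $\rho_\ell$ on each of its blocks that is not exceptional.
\end{proposition}

\begin{IEEEproof}
The case $\ell=0$ is Lemma \ref{lem:fresh}. For the rest, we use induction on the block index $t$, assuming the claim for all ladders on all blocks before $t$. Let $t$ be a non-exceptional block in stage $k$ of $L_{\ell,s}$, where $\ell\ge1$. Write $d=d_k$ and $\rho=\rho_{\ell-1}$, and let $\mu_t$ be the truncated mean of this ladder at scale $d$.

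If $\mu_t\le e^{2\chi}$, then Lemma \ref{lem:steady} with $a=e^{2\chi}\le4C^2$ gives level $(1-6\theta)e^{-2\chi}\rho\ge\rho_\ell$, as required. Suppose instead that $\mu_t>e^{2\chi}$. We construct an attack that survives until time $\theta J^M$, contradicting the standing assumption.

\emph{Step 1: The plan.} On the blocks before $t$, the leaves follow $L_{\ell,s}$, one group follows $L_{M,0}$, and for each $k'\le k$ a group $Q_{k'}$ follows $L_{\ell-1,\,s+(k'-1)J^{\ell-1}}$. The blocks of this last ladder are exactly those of stage $k'$.

From block $t$ on, the leaves have constant pressure $\rho d$. Let $\mu_j$ denote their truncated means at scale $d$. The value of $\mu_t$ is unchanged, so $\mu_j>e^{2\chi}$ for $j\ge t$. On block $j\ge t$, the group $Q_k$ has pressure $z_jd'$, where
\[
d'=\frac{n'd}{m},\qquad z_j=\frac{(1-6\theta)\rho}{\mu_j}\le\rho.
\]
Let $\mu_j'$ denote the truncated means of $Q_k$ at scale $d'$. The other groups introduced so far have zero pressure from block $t$ on.

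Call block $j$ a \emph{gap} in any of three cases: $j<t$ and $j$ is exceptional for a ladder followed by a group; $j=t$; or $j>t$ and $j$ is not steady for the leaves at scale $d$ or not steady for $Q_k$ at scale $d'$. There are $(\log n)^{O(1)}$ gaps. For each gap $j$, add an \emph{auxiliary} group with profile $F_j$. All of these choices are deterministic.

\emph{Step 2: The network.} Add the following weights to the core edges. Join $Q_{k'}$ to the leaves with weight $d_{k'}/((1-\theta)m)$ for each $k'\le k$. Join every auxiliary group to the leaves with weight $3\rho d/m$, and to $Q_k$ with weight $3\rho d'/m$.

Edges of the first kind contribute at most $2n'd/(1-\theta)^2$ to $\sum_{i,j}\lambda_{ij}$. Those of the second kind contribute $12\rho n'd$ per auxiliary group, which is $o(\theta n'd)$ in total because $\rho\le n^{-1/10}$. By (\ref{eq:optlinear}),
\begin{equation}
\label{eq:optplan}
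\OPT\le2(1+3\theta)n'd\le n^2.
\end{equation}

\emph{Step 3: Support on gaps and before block $t$.} On a gap, the corresponding auxiliary group holds level $1/2$ and is a supplier for every class. On a block $j<t$ that is not a gap, the induction hypothesis applies. The group following $L_{M,0}$ then supplies all groups through the core edges, and in stage $k'$ the group $Q_{k'}$ supplies the leaves.

\emph{Step 4: Support after block $t$.} Let $j>t$ be a block that is not a gap, and suppose that the plan is supported on all earlier blocks. Apply Lemma \ref{lem:realize}, and apply Hoeffding's inequality to the truncated rates of the leaves and of $Q_k$. Since $md'=n'd$, with probability $1-o(1)$ we have
\[
\sum_i\beta_i^\infty\ge n'd\,(\mu_j+\mu_j'-\theta).
\]
Comparing with (\ref{eq:success}) and (\ref{eq:optplan}) gives $\mu_j+\mu_j'\le2C(1+4\theta)$. On the other hand, $\mu_j+1/\mu_j\ge2\cosh2\chi=4C^2-2$. Hence
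\begin{equation}
\label{eq:supercritical}
1-\mu_j\mu_j'\ge\mu_j\Big(\mu_j+\frac1{\mu_j}-2C(1+4\theta)\Big)
\ge4C(C-1-2\theta)\ge12\theta.
\end{equation}
In words, the leaves have spent so much that $Q_k$ cannot afford the rates needed to end the infection.

Lemma \ref{lem:steady} with $a=\mu_j\in[1,3C]$ shows that the leaves hold level $z_j\ge n^{-1/4}$ on block $j$. The pressure on $Q_k$ is at least $z_jd'$ on blocks $j-1$ and $j$, because $z_j$ is nonincreasing. By (\ref{eq:supercritical}), $\mu_j'\le(1-6\theta)^2/\mu_j$. Lemma \ref{lem:steady} with $a=(1-6\theta)^2/\mu_j$ then shows that $Q_k$ holds level $\rho$ on block $j$.

The weight between $Q_k$ and the leaves is
\[
\frac{d}{(1-\theta)m}=\frac{d'}{(1-\theta)n'},
\]
so each of these two classes supplies the other. The group $Q_k$ also supplies the auxiliary groups through the core edges. Thus the plan is supported on block $j$.

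It follows that the plan is supported on all $J^M$ blocks, and that on each block some group holds level $n^{-1/5}$. By Lemma \ref{lem:realize}, malware is present at time $\theta J^M$ with probability $1-o(1)$. This contradicts the standing assumption, so $\mu_t\le e^{2\chi}$.
\end{IEEEproof}

We can now discharge the standing assumption and determine the tradeoff.

\begin{theorem}
\label{thm:tradeoff}
There are absolute constants $n_0$ and $\gamma_1,\gamma_2>0$ such that, for $n\ge n_0$ and $1+1/\log n\le C\le\log n$, the quantity in Definition \ref{def:local} satisfies
\[
n^{\gamma_1\log\log n/\arccosh C}\le T^*(n,C)\le n^{\gamma_2\log\log n/\arccosh C}.
\]
The upper bound is attained by the timed rule.
\end{theorem}

\begin{IEEEproof}
With linear costs, the timed rule is a local monotone rule. In the stated range, $\delta\ge1/(40\log n)$ and $\chi\le\log(2\log n)$, so $p=O(\log\log n/\chi)$. Theorem \ref{thm:main} with $\xi=1/2$ and $\Phi=C\cdot\OPT\le n^2\log n$ gives the upper bound.

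For the lower bound, make the standing assumption. Consider the plan in which one group follows $L_{M,0}$, one group follows $F_j$ for each exceptional block $j$ of that ladder, and the leaves have zero profile. By Proposition \ref{prop:ladder} and Lemma \ref{lem:fresh}, some group holds level $n^{-1/5}$ on every block. The core edges alone therefore support the plan, and $\OPT\le2n$. By Lemma \ref{lem:realize}, malware is present at time $\theta J^M$ with probability $1-o(1)$, which is a contradiction.

Hence $T^*(n,C)\ge\theta J^M$. For large $n$ we have $J\ge\sqrt{\log n}$ and $M\ge\log n/(60\chi)$, so $J^M\ge n^{\log\log n/(120\chi)}$. Since $\log\log n/\chi\ge1/2$, the factor $\theta$ is absorbed by taking $\gamma_1=1/200$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusion}
We studied adaptive patching in the exact multi-virus process on an unknown undirected network. Hosts that know $n$, have a clock, and observe only their own inspections can remove all malware while paying no more than the best static spectral allocation scaled by any $C>1$. For linear costs and the parameter range of Theorem \ref{thm:tradeoff}, the optimal removal time of local monotone rules is $n^{\Theta(\log\log n/\arccosh C)}$. One-bit broadcasts make this time polynomial.

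Three limitations remain. The lower bound uses malware that varies its rates, and we do not know whether it holds when the propagation rates are constant. The benchmark is the spectral optimum for the bound $\Lambda$, and a particular attack may be removable at lower cost. Finally, the cost analysis uses the symmetry of $\Lambda$, so the tradeoff on directed networks is open.

\end{document}
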